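# Limits of Normal Calibration for Adaptive Tests in Matched Pairs with Treatment Doses: Failure, Validity, and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matched observational study, the test statistic that best withstands unmeasured confounding depends on an unknown dose-response curve. One remedy is to refer the largest of $K$ standardized candidate statistics to a multivariate normal critical value. Heng, Chiu and Kang (2024) proved that this adaptive procedure is asymptotically valid for fixed $K$. We determine how far their result extends. Consider $I$ matched pairs with bounded pair-specific sensitivity parameters. Let the scores be nonnegative functions of the dose and outcome ranks that are Hölder continuous of order $\beta\in[0,1]$ relative to their mean. We prove that the Type I error rate exceeds its nominal level by at most a constant times $\min(\log K,I)^{1-\beta/2}/\sqrt I$. We construct candidates attaining this order, truncated at one, when the sensitivity parameter is positive, the ranks are well spread, and $K$, $I$ and the Hölder constant are not too small. In that setting, validity for every family of candidates holds if and only if $\log K=o(I^{1/(2-\beta)})$. In particular, any number of uniformly Lipschitz scores can be combined under a binary treatment, whereas under a continuous treatment a large fixed Lipschitz bound permits a Type I error rate close to one.

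## 1 Introduction

### 1.1 Background: Adaptive Testing in Sensitivity Analysis

A sensitivity analysis asks how much unmeasured confounding would be needed to explain an observed association. In matched studies the answer depends on the test statistic, even in large samples (Rosenbaum, 2004). For binary treatments, Rosenbaum (2012) therefore proposed using two statistics together and correcting for their joint distribution. Howard and Pimentel (2021) combined all truncations of one signed rank statistic through a martingale inequality.

Heng, Chiu and Kang (2024), henceforth HCK, extended adaptive testing to general treatment types. Their procedure rejects when the largest standardized candidate exceeds a multivariate normal quantile. Their Theorem 4.1 proves validity for two candidates, and their Appendix D.5 covers any fixed number $K$.

### 1.2 Motivation: Many Candidate Tests and the Reach of Existing Normal Approximations

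With treatment doses, a score depends on two ranks, and HCK show that the best weighting changes with the dose-response curve. It is tempting to let the data choose the weights separately in many regions of the rank square. Such a search uses exponentially many candidates, and a fixed-$K$ theorem does not say when it is safe.

High-dimensional central limit theorems give a partial answer. For bounded summands and arbitrary covariance, Chernozhukov et al. (2022) require $\log K=o(I^{1/5})$. Rates at or near $I^{-1/2}$ have since been obtained for general covariance (Chernozhukov et al., 2026; Lopes and Masini, 2026; arXiv:2612.19649), including refinements that involve the Gaussian expected maximum. However, the error for general bounded summands can have order $(\log^3K/I)^{1/2}$ (Fang and Koike, 2021). Going beyond $\log K=o(I^{1/3})$ must therefore use further structure. Conversely, the general counterexamples do not show that the adaptive test fails, because its scores are nonnegative and share the same signs.

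### 1.3 Our Contributions: The Exact Order of the Type I Error Inflation

We work with nonnegative Hölder scores and bounded pair-specific sensitivity parameters.

- First, when some hidden bias is allowed and the ranks are well spread, we construct smooth candidates for which the adaptive test exceeds its level; see Theorem 3.3. The cause is the skewness that hidden bias introduces.
- Second, we prove a finite-sample upper bound of the same order, with no logarithmic loss and no eigenvalue condition on the correlation matrix; see Theorem 3.4.
- Third, we obtain necessary and sufficient growth conditions on $K$; see Corollary 3.6 and Table 1. HCK's bounded-gradient condition on scores is the case $\beta=1$, where binary and continuous treatments behave differently.

To our knowledge, these rates and thresholds are new.

**Table 1.** Ranges in which normal calibration is asymptotically valid. The last three rows are sharp under Conditions 1 and 2 below, for $L\ge30$.

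| Source and score class | Binary treatments | Continuous treatments |
|---|---|---|
| HCK | $K$ fixed | $K$ fixed |
| General bounded summands, at best | $\log K=o(I^{1/3})$ | $\log K=o(I^{1/3})$ |
| This work, $0\le\beta\le1/2$ | $\log K=o(I^{1/(2-2\beta)})$ | $\log K=o(I^{1/(2-\beta)})$ |
| This work, $1/2<\beta<1$ | every $K$ | $\log K=o(I^{1/(2-\beta)})$ |
| This work, $\beta=1$ | every $K$ | $\log K=o(I)$ |

## 2 Review

### 2.1 Matched Pairs and the Sensitivity Model

Individual $j\in\{1,2\}$ in pair $i\in\{1,\dots,I\}$ has dose $Z_{ij}$, outcome $Y_{ij}$ and unmeasured confounder $u_{ij}\in[0,1]$. Write $z_i^*<z_i^{**}$ for the two doses in pair $i$. We test Fisher's sharp null $H_0$, conditioning on these dose values, the potential outcomes and the confounders. In the model of Rosenbaum (1989), with a strictly monotone dose link $\phi$ and sensitivity parameter $\gamma\ge0$, assignments are independent across pairs and
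$$\operatorname{logit}P(Z_{i1}=z_i^{**})=\gamma\{\phi(z_i^{**})-\phi(z_i^*)\}(u_{i1}-u_{i2}).$$
Define
$$\Gamma_i=\exp\{\gamma|\phi(z_i^{**})-\phi(z_i^*)|\},\qquad p_i=\frac{\Gamma_i}{1+\Gamma_i},\qquad v_i=p_i(1-p_i).$$
Throughout, $B_i\sim\text{Bernoulli}(p_i)$ are independent, $\xi_i=B_i-p_i$, and $g_i\sim\mathcal N(0,v_i)$ are independent. The standard normal distribution function and density are $\Phi$ and $\varphi$.

### 2.2 The Adaptive Testing Procedure

Let $r_i^z$ and $r_i^y$ be the ranks of $|Z_{i1}-Z_{i2}|$ and $|Y_{i1}-Y_{i2}|$, divided by $I$. The *rank point* $\mathbf r_i\in[0,1]^d$ is $(r_i^z,r_i^y)$ for a continuous treatment, so that $d=2$. For a binary treatment the dose rank is constant, and we take $\mathbf r_i=r_i^y$ and $d=1$. Rank points are fixed under $H_0$.

Given score functions $\psi_1,\dots,\psi_K\ge0$, put
$$q_{ki}=\psi_k(\mathbf r_i),\qquad T_k=\sum_iq_{ki}\mathbb 1\{(Z_{i1}-Z_{i2})(Y_{i1}-Y_{i2})>0\},\qquad\sigma_k^2=\sum_iq_{ki}^2v_i.$$
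Fix $\alpha\in(0,1/2)$. The adaptive procedure rejects $H_0$ when
$$\max_k\frac{T_k-\sum_iq_{ki}p_i}{\sigma_k}\ge Q,\qquad\text{where}\quad P\Big(\max_k\frac{\sum_iq_{ki}g_i}{\sigma_k}\ge Q\Big)=\alpha.\tag{1}$$
Its *size* is its largest null rejection probability over all allocations of the $u_{ij}$. The indicators in $T_k$ are independent with success probabilities at most $p_i$, and the rejection region is increasing in them. As in HCK's coupling argument, it follows that
$$\text{size}\le P\Big(\max_k\frac{\sum_iq_{ki}\xi_i}{\sigma_k}\ge Q\Big).\tag{2}$$
Equality holds if no pair has tied outcomes, because a suitable allocation with $\{u_{i1},u_{i2}\}=\{0,1\}$ attains every $p_i$.

## 3 Sharp Limits of Normal Calibration

### 3.1 The Worst-Case Size: Concept and Conditions

**Definition 3.1 (Score Class and Worst-Case Size).** For $\beta\in[0,1]$ and $L>0$, let $\mathcal C(\beta,L)$ consist of the functions $\psi:[0,1]^d\to[0,\infty)$ with $\bar\psi=I^{-1}\sum_i\psi(\mathbf r_i)>0$ and
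$$|\psi(x)-\psi(x')|\le L\,\bar\psi\,\|x-x'\|_\infty^\beta\qquad(x\ne x').$$
Let $\alpha_I^*(K)$ be the supremum of the size of (1) over all families of at most $K$ members of $\mathcal C(\beta,L)$.

The factor $\bar\psi$ makes the class invariant to rescaling, as the test is. In the absence of ties, the sign, Wilcoxon and dose-weighted Wilcoxon scores belong to $\mathcal C(1,L)$ for a fixed $L$. The class with $\beta=0$ only bounds scores relative to their mean, so it admits step functions.

**Condition 1 (Bounded Hidden Bias).** $\Gamma_i\le\Gamma_{\max}$ for all $i$. Hence $v_i\ge v_0:=\Gamma_{\max}/(1+\Gamma_{\max})^2$.

**Condition 2 (Positive Hidden Bias and Spread of the Ranks).** The $|Y_{i1}-Y_{i2}|$ are positive and distinct. There is a constant $c_1\in(0,1/6]$ such that, for each integer $1\le m\le c_1I$, one can find $6m$ groups of pairs with the following properties:

1. Each group has at least $c_1I/m$ pairs.
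2. Every pair in a group has $p_i\ge1/2+c_1$ and $r_i^y\le1/3$.
3. Rank points in different groups are at least $c_1m^{-1/d}$ apart in $\|\cdot\|_\infty$.

For fixed $\gamma$, Condition 1 follows from HCK's assumption of bounded dose-link differences. Condition 2 is used only for the negative result, and it holds in the usual sampling models.

**Proposition 3.2 (Condition 2 Is Typical).** Fix $\gamma>0$.

(i) For a binary treatment with positive and distinct $|Y_{i1}-Y_{i2}|$, Condition 2 holds with $d=1$ and a constant $c_1$ free of $I$.

(ii) Suppose that $(|Z_{i1}-Z_{i2}|,|Y_{i1}-Y_{i2}|,\Gamma_i)$ are iid and that the first two coordinates have a joint density. Then, for some fixed $c_1$, Condition 2 holds with $d=2$ with probability tending to one.

Both of our bounds are expressed through
$$\rho=\frac{\{\min(\log K,I)\}^{1-\beta/d}}{\sqrt I}.$$

### 3.2 A Negative Result: Candidates for Which the Adaptive Test Exceeds Its Level

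**Theorem 3.3 (Lower Bound on the Worst-Case Size).** Let $d\in\{1,2\}$, $\beta\in[0,1]$ with $\beta<d$, and $L\ge30$. Suppose that Conditions 1 and 2 hold. There are positive constants $c,K_0,I_0$, depending only on $(\alpha,\beta,d,\Gamma_{\max},c_1)$, such that
$$\alpha_I^*(K)\ge\alpha+c\min(1,\rho)\qquad\text{for all }K\ge K_0,\ I\ge I_0.$$
With these parameters fixed, $\alpha_I^*(K)\to1$ whenever $\rho\to\infty$. The scores that establish both statements can be taken smooth and strictly positive.

Proofs are collected in Appendix A. The construction starts from the score $(2r^y-1)_+^2$, which ignores pairs with small outcome differences. Among the ignored pairs, it selects $3m$ small regions and arranges them in triples. A candidate gives a little weight to two regions from each triple, so there are $3^m$ candidates. The adaptive test then discards the least favorable region of every triple.

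Since $p_i>1/2$, the regional sums have longer left tails than their normal approximations. Discarding the worst of three therefore gains more than the normal calculation allows for. The extra gain per triple is proportional to the added weight, which smoothness limits to order $m^{-\beta/d}$. The total gain has order $m^{1-\beta/d}$, against a standard deviation of order $\sqrt I$.

### 3.3 A Matching Positive Result: Uniform Accuracy of the Normal Approximation

The next theorem shows that no family does worse than this example by more than a constant factor.

**Theorem 3.4 (Upper Bound on the Worst-Case Size).** Let $d\in\{1,2\}$, $\beta\in[0,1]$ with $\beta<d$, and $K\ge3$. Suppose that Condition 1 holds. For any rank points, any $\psi_1,\dots,\psi_K\in\mathcal C(\beta,L)$ and any real $t_1,\dots,t_K$,
$$\Big|P\Big(\sum_iq_{ki}\xi_i<t_k\text{ for all }k\Big)-P\Big(\sum_iq_{ki}g_i<t_k\text{ for all }k\Big)\Big|\le C\rho,$$
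where $C$ depends only on $(\beta,d,L,\Gamma_{\max})$. In particular, $\alpha_I^*(K)\le\alpha+C\rho$.

**Remark 3.5.** The proof divides the rank space into about $\log K$ cells. Sums over cells are handled by conditional splitting, an idea of Komlós, Major and Tusnády (1975) that Koltchinskii (1994) and Grama and Nussbaum (2002) developed for function classes. Treating the variation within cells as a remainder would reach only $\log K=o(I^{\beta/(2-\beta)})$ when $d=2$, even with the best number of cells. We instead write this variation as a martingale and compare it with its Gaussian counterpart.

These steps compare expected maxima. To compare probabilities without losing a further factor, we use the positive correlation of every candidate with the sign statistic, and we apply Stein's method in that one direction.

### 3.4 Sharp Thresholds: Binary Versus Continuous Treatments

**Corollary 3.6 (How Many Tests Can Be Combined).** Let $I\to\infty$ along designs satisfying Conditions 1 and 2 with fixed constants. Let $K=K_I$, and fix $\beta\in[0,1]$ and $L\ge30$.

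(i) If $d=2$, then $\alpha_I^*(K)\to\alpha$ if and only if $\log K=o(I^{1/(2-\beta)})$. If also $\beta<1$ and $\log K/I^{1/(2-\beta)}\to\infty$, then $\alpha_I^*(K)\to1$.

(ii) If $d=1$ and $\beta>1/2$, then $\alpha_I^*(K)\to\alpha$ for every sequence $K_I$. If $d=1$ and $\beta\le1/2$, this convergence holds if and only if $\log K=o(I^{1/(2-2\beta)})$.

(iii) Suppose that $d=2$, $\beta=1$ and $\liminf I^{-1}\log K>0$. For each $\epsilon>0$, a sufficiently large fixed $L$ gives $\liminf\alpha_I^*(K)\ge1-\epsilon$. The scores can be taken smooth and strictly positive, with uniformly bounded gradients.

The scores in (iii) satisfy the regularity condition on $\psi$ in HCK's Appendix A.3 with one common gradient bound. That condition therefore cannot replace a restriction on $K$.

Enlarging the family within the range in (i) costs no design sensitivity. A union bound gives $Q\le\{2\log(K/\alpha)\}^{1/2}=o(\sqrt I)$. Under the alternatives studied by HCK, the standardized value of a fixed candidate grows at rate $\sqrt I$ when $\gamma$ is below its design sensitivity. The adaptive test thus remains consistent whenever the family contains such a candidate.

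## 4 Discussion: Implications and Future Directions

The thresholds concern exponentially large families. These arise when weights are optimized region by region, in which case $\log K$ is proportional to the number of weighting decisions. Such searches can be made valid for every $K$. By (2), it suffices to calibrate against the exact distribution of $\max_k\sum_iq_{ki}\xi_i/\sigma_k$, or to use a Monte Carlo $p$-value based on draws of the $B_i$.

Several questions remain. Our constants are not optimized, so the results give orders of magnitude and not numerical guarantees for a particular study. The lower bound uses $\gamma>0$, and the thresholds may be higher at $\gamma=0$. The size is also not monotone in the family, since $Q$ changes with it. We therefore do not settle validity for the particular infinite family consisting of all of $\mathcal C(1,L)$ when $d=2$. Finally, we keep $\alpha$ fixed and make no claim about Bahadur slopes.

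## Appendix A: Proofs

Constants $c,C>0$ may change from line to line and depend only on the parameters listed in the result being proved. We write $\kappa=\beta/d$ and $n_K=\min(\log K,I)$. The Wasserstein distance of order $p$ is $\mathcal W_p$.

### A.1: Standard Results Used Below

**(F1)** Let $U=\sum_iw_i\xi_i$ with $|w_i|\le1$ and variance $s^2>0$. The Berry–Esseen theorem gives $\sup_x|P(U\le sx)-\Phi(x)|\le C/s$. By Rio (2009, Theorem 4.1), a standardized sum of independent centered variables $X_i$ is within $C(\sum_iEX_i^4)^{1/2}$ of $\mathcal N(0,1)$ in $\mathcal W_2$. Hence $\mathcal W_2\{U,\mathcal N(0,s^2)\}\le C$.

**(F2)** Under Condition 1, a sum of $n\ge0$ of the $B_i$ has a unimodal mass function $\pi$. Its maximum is at most $C(n+1)^{-1/2}$ by (F1). Hence $\sum_x|\pi(x)-\pi(x-1)|\le C(n+1)^{-1/2}$.

**(F3)** For a 1-Lipschitz $h$, the Stein equation $f'(x)-xf(x)=h(x)-\int h\varphi$ has a solution with $|f|,|f'|,|f''|\le2$. For the indicator of a half-line, the bounded solution satisfies $|f|,|f'|\le1$. See Chen, Goldstein and Shao (2011, Lemmas 2.3 and 2.4).

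**(F4)** Integrating a log-concave function over some of its arguments gives a log-concave function (Prékopa, 1973).

### A.2: Proof of Proposition 3.2

(i) Here all $p_i$ equal some $p>1/2$. Take $c_1=\min(1/72,\,p-1/2)$ and $n=\lceil c_1I/m\rceil\le2c_1I/m$. Divide the lowest $12mn\le I/3$ ranks into $12m$ consecutive runs of length $n$, and keep every other run.

(ii) Transform the two absolute differences by their marginal distribution functions. The resulting points have the same ranks, uniform marginals and a density on $[0,1]^2$. Call a pair *eligible* if its second coordinate is at most $1/4$ and $p_i\ge1/2+\eta$. Choose $\eta>0$ so that eligibility has probability at least $1/8$.

In an $\ell\times\ell$ grid, call a cell *heavy* if a pair is eligible and falls in that cell with probability at least $1/(16\ell^2)$. Heavy cells carry total probability at least $1/16$. By absolute continuity, there are at least $c_2\ell^2$ of them, with $c_2>0$ free of $\ell$.

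Take $\ell=\lceil(48m/c_2)^{1/2}\rceil$. We can then choose $12m$ heavy cells whose row indices share one parity and whose column indices share one parity. Each receives an eligible pair with probability at least $c_3/m$, for a constant $c_3>0$.

Suppose that fewer than $6m$ chosen cells contain at least $c_3I/(2m)$ eligible pairs. Then some $6m$ chosen cells together contain fewer than $3c_3I$ eligible pairs. By Chernoff's inequality and a union bound, this has probability at most $2^{12m}e^{-3c_3I/4}$.

Also, every row and column contains at least $I/(2\ell)$ points, except with probability at most $2\ell e^{-I/(8\ell)}$. Two chosen cells are separated by a full row or column, so their rank points are then at least $1/(2\ell)$ apart.

For small $c_1$, both failure probabilities sum to $o(1)$ over $m\le c_1I$, since $\ell\le C\sqrt I$. Finally, all eligible pairs have $r_i^y\le1/3$ with probability tending to one. Decreasing $c_1$ if necessary gives Condition 2. ∎

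### A.3: Proof of Theorem 3.3

We need a skewness correction that also holds for lattice sums. An expansion of this form is due to El Karoui and Jiao (2009). We give a short proof of the version needed.

**Lemma S1.** Let $w_i\in[0,1]$, $s^2=\sum_iw_i^2v_i\ge1$, $W=-s^{-1}\sum_iw_i\xi_i$ and $G\sim\mathcal N(0,1)$. Then $|EW^3|\le1/s$ and
$$\sup_x\Big|E(W-x)_+-E(G-x)_+-\tfrac16E(W^3)\,x\varphi(x)\Big|\le C/s^2.$$

*Proof.* The first claim follows from $|E\xi_i^3|\le v_i$. Let $\chi$ be the characteristic function of $W$. Since $y_+=(y+|y|)/2$ and $|y|=\pi^{-1}\int(1-\cos ty)t^{-2}dt$,
$$E(W-x)_+-E(G-x)_+=\frac1{2\pi}\int e^{-\mathrm itx}\,\frac{e^{-t^2/2}-\chi(t)}{t^2}\,dt.$$
For $|t|\le cs$, Taylor expansion of each factor gives $\log\chi(t)=-t^2/2+E(W^3)(\mathrm it)^3/6+O(t^4/s^2)$. For small $c$, it follows that
$$\big|\chi(t)-e^{-t^2/2}\{1+E(W^3)(\mathrm it)^3/6\}\big|\le Cs^{-2}(t^4+t^6)e^{-t^2/4}.$$
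For all $t$, Jensen's inequality gives
$$|\chi(t)|\le\exp\Big[-\sum_iv_i\{1-\cos(w_it/s)\}\Big]\le\sum_{i:w_i>0}\frac{v_iw_i^2}{s^2}\exp\Big[-\frac{s^2}{w_i^2}\{1-\cos(w_it/s)\}\Big].$$
Each exponential on the right has period at least $s$ and integral at most $C$ over a period. Hence $\int_{|t|>cs}|\chi(t)|t^{-2}dt\le C/s^2$. The Gaussian terms satisfy the same tail bound. Fourier inversion of the cubic term gives $E(W^3)x\varphi(x)/6$. ∎

*Proof of Theorem 3.3.* Let $m=\lfloor\min(\log_3K,\epsilon_0I)\rfloor$, where the constant $\epsilon_0\le c_1$ is chosen in Step 2.

*Step 1: The candidates.* Take the $6m$ groups of Condition 2 and put $\delta=c_1m^{-1/d}$. For group $j$, convolve the function
$$x\mapsto\min\big[1,\{2-8\operatorname{dist}_\infty(x,\text{group }j)/\delta\}_+\big]$$
with a smooth probability density supported in $\{\|x\|_\infty\le\delta/8\}$. The resulting smooth function $w_j$ takes values in $[0,1]$, equals one on group $j$, and is $(8/\delta)$-Lipschitz. The supports of the $w_j$ are disjoint and lie in $\{r^y<1/2\}$.

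Put $s^2=v_0c_1I/m$ and $s_j^2=\sum_iw_j(\mathbf r_i)^2v_i\ge s^2$. Since $\sum_js_j^2\le I/4$, at least $3m$ indices have $s_j^2\le I/(12m)$. Keep $3m$ of these, and multiply each retained $w_j$ by $s/s_j\in[(12v_0c_1)^{1/2},1]$. The variables $U_j=\sum_iw_j(\mathbf r_i)\xi_i$ are now independent, with
$$\operatorname{Var}U_j=s^2,\qquad-EU_j^3=\sum_iw_j(\mathbf r_i)^3v_i(2p_i-1)\ge cs^2.\tag{S1}$$

Arrange the retained indices in $m$ triples. Let $\psi_0=(2r^y-1)_+^2$ and $h=(\delta/8)^\beta\le1$. The candidates are
$$\psi_S=\psi_0+h\sum_{j\in S}w_j,$$
where $S$ contains exactly two indices from each triple. There are $3^m\le K$ of them.

The increments of $h\sum_{j\in S}w_j$ are at most $h\min(1,8\|x-x'\|_\infty/\delta)\le\|x-x'\|_\infty^\beta$. Also, $\psi_0$ is 4-Lipschitz and $\bar\psi_S\ge\bar\psi_0\ge1/6$. Thus $\psi_S\in\mathcal C(\beta,30)$.

Let $U_0=\sum_i\psi_0(\mathbf r_i)\xi_i$. It is independent of the other $U_j$, and its variance $\sigma_0^2$ lies between $cI$ and $I$. All candidates have the same variance $\sigma_0^2+2mh^2s^2$. Consequently, the event in (2) is $\{U_0+hR\ge t\}$ for one number $t$, where $R$ adds up the two largest $U_j$ from each triple. Define $R^g$ in the same way from the $g_i$. By (1),
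$$E\Phi(X)=\alpha,\qquad X:=(hR^g-t)/\sigma_0.\tag{S2}$$

*Step 2: The gain from one triple.* A triple $\{1,2,3\}$ contributes $sE\max(W_1,W_2,W_3)$ to $ER$, where $W_j=-U_j/s$. Replace the $W_j$ one at a time by independent standard normals $G_j$. At each replacement apply Lemma S1, conditionally, with $x$ equal to the maximum of the other two variables.

The function $x\varphi(x)$ is Lipschitz. By (F1), its expectation at that maximum is within $C/s$ of
$$\int x\varphi(x)\cdot2\varphi(x)\Phi(x)\,dx=\int\varphi^3>0.$$
Together with (S1), this gives $s\{E\max_jW_j-E\max_jG_j\}\ge c-C/s$. Since $s^2\ge v_0c_1/\epsilon_0$, a small enough $\epsilon_0$ yields
$$ER-ER^g\ge c_0m\qquad\text{for a constant }c_0>0.$$

*Step 3: The size.* Use (F1) to couple each $U_j$ with its Gaussian counterpart, independently over $j$. The sum of the two largest of three numbers is a Lipschitz function, so $\operatorname{Var}(R-R^g)\le Cm$. Hence $\Delta=\{c_0m/2-(R-R^g)\}_+$ satisfies $E\Delta\le C\sqrt m$ and $P(\Delta>0)\le C/m$.

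Put $\lambda=c_0hm/(2\sigma_0)$, which lies between $c\rho$ and $C\rho$. Applying the Berry–Esseen bound to $U_0$ gives
$$\begin{aligned}P(U_0+hR>t)&\ge E\Phi(X+\lambda-h\Delta/\sigma_0)-C/\sigma_0\\&\ge E\Phi(X+\lambda)-C\min(1,\lambda)/\sqrt m-C/\sigma_0.\end{aligned}\tag{S3}$$

We have $\operatorname{Var}X\le Ch^2ms^2/\sigma_0^2\le C$. By (S2) and Chebyshev's inequality, $|EX|\le C$ as well. Therefore $E\Phi(X+\lambda)\ge\alpha+c\min(1,\lambda)$, and $E\Phi(X+\lambda)\to1$ uniformly as $\lambda\to\infty$.

Finally, $1/\sigma_0\le C\min(I^{-1/2},\lambda/m^{1-\kappa})$ and $\kappa<1$. For large $K_0$ and $I_0$, the two error terms in (S3) are therefore at most half of $c\min(1,\lambda)$. They also tend to zero when $\rho\to\infty$. Since equality holds in (2), both bounds follow.

To obtain strictly positive scores, add a small constant to every candidate. This preserves membership in the class. For a fixed design, the standardized statistics and $Q$ are continuous in that constant at zero. Each of the finitely many configurations with $U_0+hR>t$ is thus still rejected when the constant is small enough. ∎

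### A.4: Proof of Theorem 3.4

We first compare expected maxima at a single scale. Such comparisons through the soft maximum appear in Talagrand (2002), Chatterjee (2005) and Sharma (2023). Su and Sun (2026) combine the soft maximum with Prékopa's theorem in a martingale setting. We include a full proof of the form we need and claim no priority for it.

**Lemma S2.** Let $X_1,\dots,X_n$ be martingale differences in $\mathbb R^K$ with $\|X_l\|_\infty\le b$ and nonrandom conditional covariance matrices $\Sigma_l$. Let $G\sim\mathcal N(0,\sum_l\Sigma_l)$. For every $a\in\mathbb R^K$,
$$\Big|E\max_k\Big(a+\sum_lX_l\Big)_k-E\max_k(a+G)_k\Big|\le75\,b\log K.$$

*Proof.* Put $\tau=60b$, $S(z)=\tau\log\sum_ke^{z_k/\tau}$ and $\pi=\nabla S$. Then $0\le S(z)-\max_kz_k\le\tau\log K$. Write $\partial_x$ for differentiation in direction $x$.

*Step 1: Log-concavity.* For any centered Gaussian vector $G'$, define
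$$V(z)=ES(z+G'),\qquad\mu=\nabla V,\qquad\ell_k=\log\mu_k.$$
The vector $\mu$ is a probability vector. In this proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ are weighted by $\mu$.

Differentiation gives $\partial_x\ell=Ax$, where $A=(\mathrm{Id}-P)/\tau$ and $P_{kj}=E\{\pi_k(z+G')\pi_j(z+G')\}/\mu_k$. The matrix $P$ is stochastic and reversible for $\mu$. Hence $A$ is self-adjoint, $A\mathbf 1=0$, and $A$ has norm at most $2/\tau$ for $p=1,2,\infty$.

Each $\pi_k$ is log-concave, so $\ell_k$ is concave by (F4). Also $\partial_x^2\log\pi_k\ge-\|x\|_\infty^2/\tau^2$. This lower bound passes to $\ell_k$, because mixtures of log-convex functions are log-convex. Differentiating $\sum_k\mu_k=1$ twice gives the last of the following relations:
$$0\le-\partial_x^2\ell_k\le\|x\|_\infty^2/\tau^2,\qquad\|\partial_x^2\ell\|_1=\|Ax\|_2^2.\tag{S4}$$

*Step 2: A perturbation of $V$.* For $|\delta|\le\tau/4$, the map $z\mapsto a-\delta\ell(z)$ is a contraction in $\|\cdot\|_\infty$. Let $z(a)$ be its fixed point, which is smooth by the implicit function theorem. Define
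$$W(a)=V\{z(a)\},\qquad\tilde\ell(a)=\ell\{z(a)\}.$$
From now on, $\mu$, $A$ and derivatives of $V$ and $\ell$ are evaluated at $z(a)$.

The Jacobian of $z(a)$ is $R=(\mathrm{Id}+\delta A)^{-1}$. It is self-adjoint, fixes $\mathbf 1$, and has norm at most 2 for $p=1,2,\infty$. Consequently,
$$\nabla W=\mu,\qquad\partial_x\tilde\ell=ARx,\qquad\partial_x\partial_y\tilde\ell=R\,(\partial_{Rx}\partial_{Ry}\ell).$$
Since $\sum_ke^{\tilde\ell_k}=1$, every first derivative of $\tilde\ell$, including one with respect to a parameter, has $\mu$-mean zero. Differentiating $z=a-\delta\tilde\ell$ in $\delta$ therefore gives
$$\partial W/\partial\delta=-\sum_k\mu_k\log\mu_k\in[0,\log K],\qquad W=V\text{ at }\delta=0.\tag{S5}$$

Let $J_a[x]=\|ARx\|_2^2$. By (S4), and by Cauchy–Schwarz for the semidefinite Hessian of each $\ell_k$,
$$\|\partial_x^2\tilde\ell\|_1\le2J_a[x],\qquad\|\partial_x\partial_y\tilde\ell\|_2\le\frac{4\|y\|_\infty}{\tau}J_a[x]^{1/2},\qquad\|\partial_y\tilde\ell\|_\infty\le\frac{4\|y\|_\infty}\tau.$$
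We also have the identities
$$\partial_y\partial_x^2W=\sum_ky_k\mu_k\{(\partial_x\tilde\ell_k)^2+\partial_x^2\tilde\ell_k\},\qquad\partial_yJ_a[x]=\sum_k\mu_k\{\partial_y\tilde\ell_k(\partial_x\tilde\ell_k)^2+2\,\partial_x\tilde\ell_k\,\partial_x\partial_y\tilde\ell_k\}.$$
It follows that
$$|\partial_y\partial_x^2W|\le3\|y\|_\infty J_a[x],\qquad|\partial_yJ_a[x]|\le12\tau^{-1}\|y\|_\infty J_a[x].\tag{S6}$$
Moreover, $\partial_x^2V-\partial_x^2W=\langle x,A(x-Rx)\rangle=\delta\langle ARx,(\mathrm{Id}+\delta A)ARx\rangle$. For $\delta=\pm\tau/4$, this gives
$$\operatorname{sign}(\delta)\,(\partial_x^2V-\partial_x^2W)\ge(\tau/8)J_a[x].\tag{S7}$$

*Step 3: One replacement.* Fix $\delta=\pm\tau/4$. Let $X$ be centered with covariance $\Sigma$ and $\|X\|_\infty\le b$, and let $X'$ be an independent copy. For $s\in[0,1]$, construct $V_s$ and $W_s$ with Gaussian covariance $\operatorname{Cov}(G')+s\Sigma$. The heat equation and the mean-zero property above give
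$$\partial W_s(a)/\partial s=\tfrac12E\,\partial_{X'}^2V_s\{z_s(a)\}.$$

Put $\theta=\sqrt{1-s}$ and $F(s)=EW_s(a+\theta X)$. Using $EX=0$, we obtain for $0<s<1$
$$2F'(s)=E\,\partial_{X'}^2V_s\{z_s(a+\theta X)\}-\int_0^1E\,\partial_X^2W_s(a+u\theta X)\,du.$$
By (S6), moving $a$ by at most $b$ changes $J_a[x]$ by a factor of at most $e^{1/5}$. Apply (S7) to the first term. Then use (S6) to move both Hessians of $W_s$ to the point $a$, where their expectations cancel. The result is
$$2\operatorname{sign}(\delta)F'(s)\ge\Big(\frac\tau8e^{-1/5}-3be^{1/5}-\frac32be^{1/5}\Big)EJ_a[X]\ge0.$$
Hence $\operatorname{sign}(\delta)\{W_1(a)-EW_0(a+X)\}\ge0$.

*Step 4: Telescoping.* Let $W^{(l)}$ be constructed with covariance $\sum_{j>l}\Sigma_j$. Applying Step 3 conditionally on the past, for $l=1,\dots,n$, gives
$$\operatorname{sign}(\delta)\Big\{W^{(0)}(a)-EW^{(n)}\Big(a+\sum_lX_l\Big)\Big\}\ge0.$$
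Using both signs of $\delta$ and (S5), we find $|ES(a+\sum_lX_l)-ES(a+G)|\le(\tau/4)\log K$. Replacing $S$ by the maximum adds at most $\tau\log K$. ∎

For a nonempty set $A$ of pairs, write $S_A=\sum_{i\in A}\xi_i$ and $V_A=\sum_{i\in A}v_i$. Given a split of $A$ into nonempty sets $A'$ and $A''$, define the *contrast* and its variance by
$$X_A=S_{A'}-\frac{V_{A'}}{V_A}S_A,\qquad s_A^2=\frac{V_{A'}V_{A''}}{V_A}.$$
The next lemma allows unequal $p_i$ and arbitrarily unbalanced splits.

**Lemma S3.** Under Condition 1,

(i) $E|E(X_A\mid S_A)|\le Cs_A^2/|A|$;

(ii) $E\,\mathcal W_1\{\text{law of }X_A\text{ given }S_A,\ \mathcal N(0,s_A^2)\}\le C$.

*Proof.* Let $F$ be a function of $(S_{A'},S_{A''})$. For $i\in A'$ and $j\in A''$, let $F_{xy}$ be its value with $(B_i,B_j)$ set to $(x,y)$. Put $\square F=F_{11}-F_{10}-F_{01}+F_{00}$. Direct calculation gives
$$E(\xi_iF)/v_i=E(F_{10}-F_{00})+p_jE\,\square F,\qquad E(\xi_jF)/v_j=E(F_{01}-F_{00})+p_iE\,\square F.$$
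Since $X_A=\sum_{i,j}(v_iv_j/V_A)(\xi_i/v_i-\xi_j/v_j)$, we obtain
$$E(X_AF)=\sum_{i\in A',\,j\in A''}\frac{v_iv_j}{V_A}\big\{E(F_{10}-F_{01})+(p_j-p_i)E\,\square F\big\}.\tag{S8}$$
The weights in (S8) sum to $s_A^2$.

For (i), take $F=\operatorname{sign}E(X_A\mid S_A)$, so that $F_{10}=F_{01}$. Divide the other $|A|-2$ variables into two nearly equal sets. Summing by parts once in each set and using (F2) gives $|E\,\square F|\le C/|A|$.

For (ii), write $s=s_A$ and note that $s^2\le\min(|A'|,|A''|)$. For each value $y$ of $S_A$, take a 1-Lipschitz function attaining the $\mathcal W_1$ distance between $\mathcal N(0,1)$ and the law of $X_A/s$ given $S_A=y$. Let $f_y$ be its Stein solution from (F3). Put $F=f_{S_A}(X_A/s)$ and $\dot F=f'_{S_A}(X_A/s)$. The expectation in (ii) equals $sE\dot F-E(X_AF)$.

Changing $(B_i,B_j)$ from $(0,1)$ to $(1,0)$ preserves $S_A$ and increases $X_A$ by one. Thus $F_{10}-F_{01}=\dot F_{01}/s+O(s^{-2})$. Apply (F2) to the sums over $A'\setminus\{i\}$ and $A''\setminus\{j\}$. This gives
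$$|E\dot F_{01}-E\dot F|\le C/s,\qquad|E\,\square F|\le C(|A'||A''|)^{-1/2}\le C/s^2.$$
Substitution in (S8) yields $E(X_AF)=sE\dot F+O(1)$. ∎

We now combine the two lemmas to exploit smoothness.

**Lemma S4.** Assume Condition 1, $\kappa<1$ and $K\ge3$. Let $f_1,\dots,f_K$ satisfy $|f_k|\le H$ and $|f_k(x)-f_k(x')|\le H\|x-x'\|_\infty^\beta$ for $x\ne x'$. For all $a\in\mathbb R^K$,
$$\Big|E\max_k\Big\{a_k+\sum_if_k(\mathbf r_i)\xi_i\Big\}-E\max_k\Big\{a_k+\sum_if_k(\mathbf r_i)g_i\Big\}\Big|\le Cn_K^{1-\kappa},$$
where $C$ depends only on $(\beta,d,H,\Gamma_{\max})$.

*Proof.* For $\beta=0$, combine Lemma S2 with the trivial bound $CI$. Assume from now on that $\beta>0$.

*Step 1: A tree of splits.* Bisect $[0,1]^d$ repeatedly, cycling through the coordinates. On a cell of depth $j$, each $f_k$ oscillates by at most $2H2^{-j\kappa}$. Choose $J$ with $n_K\le2^J<2n_K$, and put $b=2^{-J\kappa}$. The first $J$ rounds of bisection split the pairs. Omit any split with an empty side, and call the remaining splits *coarse*.

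Consider a depth-$J$ cell containing $n$ pairs. By repeatedly choosing the more populous half, we obtain nested cells of depths $J+l$ that contain at least $n2^{-l}$ pairs. Order the $n$ pairs so that those in each nested cell come last, for all $l\le\log_2n$. The last $j$ pairs then lie in a cell of depth $J+\lfloor\log_2(n/j)\rfloor$. Split off the pairs one at a time in this order, and call these splits *fine*.

Let $\bar f_{kA}$ be the $v_i$-weighted mean of $f_k(\mathbf r_i)$ over $A$, and put $\theta_{kA}=\bar f_{kA'}-\bar f_{kA''}$. Every split satisfies $\bar f_{kA'}S_{A'}+\bar f_{kA''}S_{A''}=\bar f_{kA}S_A+\theta_{kA}X_A$. With $A_0=\{1,\dots,I\}$, it follows that
$$\sum_if_k(\mathbf r_i)\xi_i=\bar f_{kA_0}S_{A_0}+\sum_{A\text{ coarse}}\theta_{kA}X_A+\sum_{A\text{ fine}}\theta_{kA}X_A.\tag{S9}$$
The same identity holds for the $g_i$. In that case the total and all contrasts are uncorrelated, hence independent.

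List the splits with parents before children and coarse splits first. Let $\mathcal G_A$ be generated by the sums over the sets present just before $A$ is split. These sets are disjoint, so the law of $X_A$ given $\mathcal G_A$ is its law given $S_A$.

For a fine split with $|A|=j$, our ordering gives $\max_k|\theta_{kA}|\le b_A:=4Hb(j/n)^\kappa$. Since $\sum_{j\le n}(j/n)^\kappa/j\le1/\kappa$,
$$\sum_{A\text{ fine}}\frac{b_A}{|A|}\le Cb2^J,\qquad\sum_{A\text{ fine}}\frac{b_A^2}{|A|}\le Cb^22^J.\tag{S10}$$

*Step 2: The fine splits.* Their total in (S9) is $\sum_i\{f_k(\mathbf r_i)-\bar f_{k,\mathrm{cell}(i)}\}\xi_i$, where $\mathrm{cell}(i)$ has depth $J$. Its expected maximum absolute value is at most $CbI$, and the same is true for the $g_i$. If $\log K>I$, replacing it by an independent Gaussian version thus costs at most $Cn_K^{1-\kappa}$.

Suppose instead that $\log K\le I$. For a fine split with $A'=\{i\}$, put $\hat p=P(B_i=1\mid S_A)$ and $\hat v=\hat p(1-\hat p)$. Then
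$$X_A=(B_i-\hat p)+e_A,\qquad e_A:=E(X_A\mid S_A)=\hat p-p_i-v_iS_A/V_A.$$
Lemma S3(i) gives $E|e_A|\le C/|A|$. Since $|e_A|\le C$ and $E(S_A/V_A)^2=1/V_A$, we also have $E(\hat p-p_i)^2\le C/|A|$.

Define $\eta_A=s_A(B_i-\hat p)/\sqrt{\hat v}$ when $\hat v\ge v_0/2$. Otherwise let $\eta_A$ be $s_A$ times an independent fair sign, and enlarge the later sigma-fields to include that sign. Put $\zeta_A=B_i-\hat p-\eta_A$. Both $\eta_A$ and $\zeta_A$ are martingale differences bounded by $C$, and $\eta_A$ has conditional variance exactly $s_A^2$. Moreover,
$$E(\zeta_A^2\mid\mathcal G_A)\le C\{(\hat p-p_i)^2+|A|^{-2}\}.$$
Indeed, in the first case this conditional variance is $(\sqrt{\hat v}-s_A)^2$, with $|\hat v-v_i|\le|\hat p-p_i|$ and $|v_i-s_A^2|\le C/|A|$. In the second case $|\hat p-p_i|>v_0/2$.

We have written $X_A=\eta_A+\zeta_A+e_A$. By (S10), deleting the $e_A$ changes the expected maximum by at most $Cb2^J$.

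To delete the $\zeta_A$, let $\Omega=\sum_{A\text{ fine}}b_A^2E(\zeta_A^2\mid\mathcal G_A)$, so that $E\Omega\le Cb^22^J$. Take $\lambda=c/b$ with $c$ small. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$E\exp\Big(\pm\lambda\sum_{A\text{ fine}}\theta_{kA}\zeta_A-\lambda^2\Omega\Big)\le1.$$
Summing over $k$ and both signs, and using Jensen's inequality, we obtain
$$E\max_k\Big|\sum_{A\text{ fine}}\theta_{kA}\zeta_A\Big|\le\lambda^{-1}\log(2K)+\lambda E\Omega\le Cb(\log K+2^J).$$

Finally, condition on the depth-$J$ cell sums and apply Lemma S2 to the vectors $(\theta_{kA}\eta_A)_k$. This replaces the $\eta_A$ by independent $\mathcal N(0,s_A^2)$ variables at a cost of $Cb\log K$. The total cost of this step is at most $Cn_K^{1-\kappa}$.

*Step 3: The coarse splits.* Replace the coarse contrasts by independent normals in reverse order. When $X_A$ is replaced, all later terms are independent Gaussians and all earlier terms are $\mathcal G_A$-measurable. The maximum is Lipschitz in $X_A$ with constant $\max_k|\theta_{kA}|$.

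By Lemma S3(ii), a split at depth $j$ therefore costs at most $C2^{-j\kappa}$. There are at most $2^j$ such splits, so the total is at most $C\sum_{j<J}2^{j(1-\kappa)}\le Cn_K^{1-\kappa}$. Replacing $S_{A_0}$ costs at most $C$ by (F1). ∎

*Proof of Theorem 3.4.* Put $\sigma^2=\sum_iv_i\in[v_0I,I/4]$, so that $1/\sigma\le C\rho$. We may assume $\sigma\ge1$. Rescale each score, together with its threshold, so that
$$\sum_iv_iq_{ki}=\sigma^2\qquad\text{for every }k.\tag{S11}$$
Members of $\mathcal C(\beta,L)$ satisfy $\psi\le(1+L)\bar\psi$. The rescaled scores and their Hölder constants are therefore at most $H=(1+L)/(4v_0)$. Define
$$M=\sigma^{-1}\max_k\Big(\sum_iq_{ki}\xi_i-t_k\Big),\qquad N=\sigma^{-1}\sum_i\xi_i,\qquad N'=N-M.$$
A subscript $g$ denotes the Gaussian versions. It suffices to compare $P(M\le0)$ with $P(M_g\le0)$ for all thresholds, since strict inequalities follow by taking limits.

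*Step 1: A smooth comparison.* We have $-N'=\sigma^{-1}\max_k\{\sum_i(q_{ki}-1)\xi_i-t_k\}$. By (S11), $N_g$ is independent of $N_g'$, and so $P(M_g\le0)=E\Phi(N_g')$.

Apply Lemma S4 to the functions $\psi_k-1$ together with the zero function. It gives $|E(-N'-x)_+-E(-N_g'-x)_+|\le C\rho$ for every $x$. Since $\Phi(y)=\int(y-x)_+\varphi'(x)\,dx$ and $\varphi'$ is integrable,
$$|E\Phi(N')-P(M_g\le0)|\le C\rho.\tag{S12}$$
It remains to compare $E\Phi(N')$ with $P(M\le0)=P(N\le N')$.

*Step 2: The average effect of changing one sign.* For a function $F$ of the $B_i$, let $\Delta_iF$ be its value at $B_i=1$ minus its value at $B_i=0$. Then $E(\xi_iF)=v_iE\Delta_iF$. Nonnegativity of the scores gives $0\le\Delta_iM\le H/\sigma$. Put $\Lambda=\sigma^{-1}\sum_iv_i\Delta_iM$.

Let $k^*$ be the smallest maximizing index. The quantity $\sigma\Delta_iM$ is at least the value of $q_{k^*i}$ at $B_i=0$ and at most its value at $B_i=1$. Hence $|\sigma\Delta_iM-q_{k^*i}|\le\Delta_i(q_{k^*i})$. By (S11),
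$$E|\Lambda-1|\le\sigma^{-2}\sum_iE(\xi_iq_{k^*i})\le\sigma^{-2}E\max_k\sum_iq_{ki}\xi_i\le C\rho.\tag{S13}$$

We justify the last inequality. If $\kappa\le1/2$, Hoeffding's inequality and boundedness show that the expected maximum is at most $C\sqrt{In_K}$, which suffices. If $\kappa>1/2$, telescope the cell means of the scores over all depths of the bisection in Lemma S4. At depth $j$ we have $\sum_AE|S_A|\le2^{j/2}\sigma$. The expected maximum is thus at most $C\sigma\sum_j2^{j(1/2-\kappa)}\le C\sigma$.

*Step 3: The boundary.* We follow the concentration-inequality approach to Stein's method (Chen, Goldstein and Shao, 2011, Chapter 3). Let $b=H/\sigma$, and let $\widetilde M$ be $M$ truncated to $[-2b,2b]$. We always have $\Delta_i\widetilde M\ge0$, and $\Delta_i\widetilde M=\Delta_iM$ on $\{|M|\le b\}$. Therefore
$$2b\ge E(N\widetilde M)=\sigma^{-1}\sum_iv_iE\Delta_i\widetilde M\ge E[\Lambda\mathbb 1\{|M|\le b\}].$$
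With (S13), this gives
$$P(|M|\le b)\le C\rho.\tag{S14}$$

*Step 4: Stein's equation at a random threshold.* Let
$$F(x,y)=\Phi\{\min(x,y)\}\,[1-\Phi\{\max(x,y)\}]/\varphi(x).$$
This continuous function solves $F_x-xF=\mathbb 1\{x\le y\}-\Phi(y)$, where derivatives on the diagonal are taken from the side $x<y$. By (F3), $|F|,|F_x|\le1$.

For $x<y$, we have $|F_y|=\varphi(y)\Phi(x)/\varphi(x)$. This is at most $C\varphi(y)$ when $x\le1$, and at most $\varphi(y)/\varphi(x)$ when $x>1$. Since $y\varphi(y)$ decreases for $y\ge1$, we get $|F_y|\le C$ and $|yF_y|\le C(1+|x|)$. The symmetry $F(-x,-y)=F(x,y)$ extends these bounds to $x>y$. Off the diagonal, the second derivatives
$$F_{xx}=F+xF_x,\qquad F_{xy}=xF_y-\varphi(y),\qquad F_{yy}=-yF_y$$
are therefore all $O(1+|x|)$.

Changing $B_i$ from 0 to 1 moves $(N,N')$ by $(\sigma^{-1},\sigma^{-1}-\Delta_iM)$. The corresponding segment misses the diagonal when $|M|>b$. Use Taylor's theorem in that case and the Lipschitz bound otherwise. With $F$ and its derivatives evaluated at $(N,N')$, this gives
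$$\Delta_iF=\sigma^{-1}F_x+(\sigma^{-1}-\Delta_iM)F_y+O\big[\sigma^{-2}(1+|N|)+\sigma^{-1}\mathbb 1\{|M|\le b\}\big].$$
Multiply by $v_i/\sigma$, sum over $i$, and take expectations:
$$E(NF)=EF_x+E\{(1-\Lambda)F_y\}+O\{\sigma^{-1}+P(|M|\le b)\}.$$
By (S13) and (S14),
$$|P(N\le N')-E\Phi(N')|=|E(F_x-NF)|\le C\rho.$$
Together with (S12), this proves the approximation. The bound on $\alpha_I^*(K)$ follows from (2) with $t_k=Q\sigma_k$. Smaller families are covered by repeating a member. ∎

### A.5: Proof of Corollary 3.6

Under Condition 2, equality holds in (2). For $\beta<d$, Theorems 3.3 and 3.4 therefore show that $\alpha_I^*(K)\to\alpha$ exactly when $\rho\to0$, and that $\alpha_I^*(K)\to1$ when $\rho\to\infty$. Solving these conditions for $\log K$ gives (i) and (ii), except when $d=\beta=1$. That case follows from $\mathcal C(1,L)\subset\mathcal C(3/4,L)$.

For (iii), repeat the construction of Appendix A.3 with $h$ replaced by $ah$, for a fixed $a\ge1$. The scores have Lipschitz constant at most $4+a$ and belong to $\mathcal C(1,24+6a)$. Here $m\ge cI$, so $ah\le1$ for large $I$. Inequality (S3) and the moment bounds on $X$ then hold with constants free of $a$. The error terms in (S3) tend to zero, while $\lambda\ge ca$. A large enough $a$ makes $E\Phi(X+\lambda)\ge1-\epsilon$. ∎
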